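\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem (BHD with disturbances)}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\U}{\mathcal U}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\siss}{\mathrm{SISS}_L}

\title{\Large\bf The optimal disturbance margin of linear systems with bounds on the feedback and its successive derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Consider a stabilizable linear system with no exponentially unstable mode, whose control must obey prescribed bounds on its magnitude and on its first $p$ derivatives. Laporte, Chaillet and Chitour gave a static feedback that meets these bounds in the absence of disturbances and tolerates sufficiently small ones. We determine how large the disturbances may be. To each bounded additive disturbance $e$ we attach a number $\lambda(e)$, which compares its resonant content with what the constrained control can deliver. If $\lambda(e)>1$, no control signal obeying the bounds keeps the state bounded, even when $e$ is known in advance. We construct one smooth, globally stabilizing static feedback that keeps the state bounded for every $e$ with $\lambda(e)<1$. It has the small-input small-state property with linear gain on every range below an optimal amplitude, for which we give a formula. It also obeys the bounds along disturbed trajectories, provided that $e$ and its first $p-1$ derivatives stay below a level fixed in advance, which may be arbitrarily large. A dynamic version requires no smoothness of $e$.

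\section{Introduction}
An actuator that is limited in magnitude and in speed can counteract only some of the disturbances acting on a plant. This paper identifies those disturbances for the system
\begin{equation}\label{sys}
\dot x=Ax+Bu+e,\qquad x,e\in\R^n,\quad u\in\R^m,
\end{equation}
and shows that a single static feedback handles all of them, apart from a threshold case.

When only the magnitude of $u$ is limited, \eqref{sys} with $e=0$ is globally stabilizable exactly when $(A,B)$ is stabilizable and no eigenvalue of $A$ has positive real part. Feedback laws were given in \cite{Teel} for integrator chains and in \cite{SSY} for all such systems. The latter paper uses the \emph{small-input small-state property with linear gain} ($\siss$): a disturbance of size $\delta\le\Delta$ eventually produces a state of size at most $N\delta$, for some small $\Delta>0$. Later work treats disturbances that enter inside the saturation \cite{Meg,SHS}, $L_p$ gains for integrator chains \cite{CHL}, and strong integral input-to-state stability \cite{ACCG}. The closest results on persistent disturbances that need not be small are those of Wang, Saberi, Stoorvogel and Grip. They concern integrator chains \cite{W1} and disturbances without large components at the critical frequencies \cite{W2}. None of these papers limits the derivatives of the control.

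Such limits are considered in \cite{FP,SF,KSk}. Laporte, Chaillet and Chitour studied them for integrator chains and skew-symmetric systems in \cite{LCC1}, and then in general in \cite{LCC}. Given $p$ and $R_0,\dots,R_p>0$, the main theorems of \cite{LCC} provide a globally stabilizing static feedback that is $\siss$ and whose control signal satisfies $\nm{U^{(j)}}\le R_j$ for $j\le p$. The range $\Delta$ obtained there is at most the last of a recursively chosen sequence of small gains. The derivative bounds are proved only for $e=0$.

We strengthen both conclusions under the same assumptions on $(A,B)$. The feedback of Theorem~\ref{th:main} is $\siss$ on every range $\Delta<\Delta^*$, where $\Delta^*$ is given by formula \eqref{load} below. It keeps the derivative bounds under disturbances whose magnitude and first $p-1$ derivatives lie below an arbitrary prescribed level. Theorem~\ref{th:opt} shows that no controller which respects the bounds under disturbances can exceed $\Delta^*$. For a chain of integrators, for instance, $\Delta^*=R_0$, whatever $n$, $p$ and $R_1,\dots,R_p$ are. The optimality also holds for each disturbance separately: if a controller that knows $e$ in advance can keep the state bounded against $(1+\eta)e$ for some $\eta>0$, then our feedback keeps it bounded against $e$. To our knowledge this is new even for $p=0$. In exchange, the feedback has no closed form, and we do not optimize the gain $N$.

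Three ingredients of the proof are borrowed. A Lyapunov function defined implicitly by a weighted Gramian is Korobov's controllability function \cite{Kor,KS}; see also \cite{Meg,ZDL}. Adding to a low-gain law a second term that dissipates the same function is the low-and-high gain idea \cite{SHS}. For $p=0$, the norm $H$ used below is the limit support function of the reachable sets, with which Fedorov and Ovseevich \cite{FO} damp systems of oscillators. The main new step is Lemma~\ref{lem:sel}, which converts nearly optimal open-loop signals with bounded derivatives into a smooth function of a costate. We then build a costate that, far from the origin, follows the free adjoint flow in spite of the control and the disturbance.

Section~\ref{sec:main} states the results and computes two examples. Section~\ref{sec:proofs} reduces Theorem~\ref{th:main} to two propositions, one on the decrease of the Lyapunov function and one on the derivatives of the control. It then proves these propositions and the remaining theorems. Three lemmas are proved in the Appendix.

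\paragraph{Notations.} We write $\nm{\cdot}$ for the Euclidean norm and the induced matrix norm. An eigenvalue is \emph{critical} if its real part is zero. A function $f$ on $\R_{\ge0}$ is \emph{eventually bounded by} $\delta$ if $\nm{f(t)}\le\delta$ for all large $t$. A \emph{disturbance} is a bounded measurable map $e:\R_{\ge0}\to\R^n$. Bounds on the top derivative of a function in $W^{j,\infty}$ are understood almost everywhere.

\section{Problem statement and main results}\label{sec:main}
Throughout, $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part. We assume that $A$ has a critical eigenvalue, since otherwise $u=0$ suffices. We fix an integer $p\ge0$ and numbers $R_0,\dots,R_p>0$, and call \emph{admissible} the signals in
\[
\U:=\{u\in W^{p,\infty}(\R_{\ge0},\R^m):\ \nm{u^{(j)}}_\infty\le R_j,\ j=0,\dots,p\}.
\]
A feedback $\nu$ gives the closed loop
\begin{equation}\label{cl}
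\dot x=Ax+B\nu(x)+e,\qquad U(t):=\nu(x(t)).
\end{equation}

\begin{defi}[Robustly $p$-bounded feedback]
Let $M>0$. For $j\ge1$, a disturbance is \emph{$(j,M)$-regular} if $e\in W^{j-1,\infty}$ and $\nm{e^{(i)}}_\infty\le M$ for $0\le i<j$. Every disturbance is $(0,M)$-regular. A feedback $\nu$ of class $C^p$ is \emph{robustly $p$-bounded at level $M$} if $\nm{U^{(j)}}_\infty\le R_j$ for every $j\le p$, every $(j,M)$-regular $e$ and every solution of \eqref{cl}.
\end{defi}

Taking $e=0$ gives the $p$-bounded feedback laws of \cite{LCC}. Some restriction on $e$ is unavoidable for a nonconstant static feedback, because $\dot U=D\nu(x)(Ax+B\nu(x)+e)$. For magnitude and rate limits ($p=1$), the only restriction is $\nm e_\infty\le M$.

\begin{defi}[$\siss$, \cite{SSY}]
System \eqref{cl} is $\siss(\Delta,N)$ if, whenever $0<\delta\le\Delta$ and the disturbance is eventually bounded by $\delta$, all solutions are eventually bounded by $N\delta$.
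\end{defi}

The following problem extends the Bounded Higher Derivatives problem of \cite{LCC}.

\begin{pb}
Find a robustly $p$-bounded, globally stabilizing feedback that tolerates as many disturbances as possible.
\end{pb}

Let $E\subset\R^n$ be spanned by the real and imaginary parts of the eigenvectors of $A^T$ for the critical eigenvalues. For $q\in E$, put $q_t:=e^{-A^Tt}q\in E$. Solutions of \eqref{sys} satisfy
\begin{equation}\label{dual}
q_T^Tx(t+T)-q^Tx(t)=\int_0^Tq_s^T\big(Bu(t+s)+e(t+s)\big)\,ds .
\end{equation}
The closure of $\{e^{-A^Tt}|_E:t\ge0\}$ is a compact abelian group $\T$, with normalized Haar measure $d\gamma$. By the Kronecker--Weyl theorem, for every continuous $f$ on $E$,
\begin{equation}\label{weyl}
\frac1T\int_0^Tf(q_t)\,dt\longrightarrow\int_\T f(\gamma q)\,d\gamma\qquad(T\to\infty),
\end{equation}
uniformly for $q$ in compact sets. The largest average effect of an admissible control in the direction $q$ is
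\[
H(q):=\limsup_{T\to\infty}H_T(q),\qquad H_T(q):=\sup_{u\in\U}\frac1T\int_0^Tq_t^TBu(t)\,dt .
\]

\begin{lem}\label{lem:H}
The function $H$ is a $\T$-invariant norm on $E$. For every $\varepsilon>0$, one has $H_T\le(1+\varepsilon)H$ for all large $T$. Moreover, $\int_\T\nm{B^T\gamma q}^2d\gamma>0$ for $q\in E\setminus\{0\}$.
\end{lem}

\begin{defi}[Load and margin]
The \emph{load} of a disturbance $e$ and the \emph{margin} of the system are
\begin{equation}\label{load}
\lambda(e):=\limsup_{T\to\infty}\ \sup_{t\ge0}\ \max_{H(q)=1}\frac1T\int_0^Tq_s^Te(t+s)\,ds,
\qquad
\Delta^*:=\min_{q\in E\setminus\{0\}}\frac{H(q)}{\int_\T\nm{\gamma q}\,d\gamma}.
\end{equation}
\end{defi}

The load is a seminorm, and $\lambda(e)\le\delta/\Delta^*$ when $e$ is eventually bounded by $\delta$. Large disturbances may have load zero. This is the case for a sum of sinusoids whose frequencies differ from those of the critical modes.

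\subsection{Static state feedback}

\begin{theo}[A feedback with optimal margin]\label{th:main}
For every $M>0$ there is a feedback $\nu\in C^\infty(\R^n,\R^m)$, with $\nu(0)=0$, such that:
\begin{itemize}
\item[i)] $\nu$ is robustly $p$-bounded at level $M$;
\item[ii)] for $e=0$, the origin of \eqref{cl} is globally asymptotically stable and the linearization at the origin is Hurwitz;
\item[iii)] for every $\Delta\in(0,\Delta^*)$, system \eqref{cl} is $\siss(\Delta,N)$ for some $N$;
\item[iv)] for every disturbance with $\lambda(e)<1$, all solutions of \eqref{cl} are eventually bounded by a constant independent of the initial state.
\end{itemize}
\end{theo}

The same feedback serves for all $\Delta$ and all $e$. Items iii) and iv) require no regularity of $e$.

\begin{theo}[Optimality]\label{th:opt}
\begin{itemize}
\item[i)] If $\lambda(e)>1$, then every solution of \eqref{sys} with $u\in\U$ is unbounded.
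\item[ii)] There is $M_*\ge0$ such that no feedback that is robustly $p$-bounded at a level $M>M_*$ makes \eqref{cl} $\siss(\Delta,N)$ with $\Delta>\Delta^*$.
\end{itemize}
\end{theo}

In particular, if some $u\in\U$ yields a bounded solution under the disturbance $(1+\eta)e$ with $\eta>0$, then $\lambda(e)<1$ and Theorem~\ref{th:main} iv) applies to $e$.

\begin{remark}
The load does not decide the case $\lambda(e)=1$. For $\dot x=u+e$, both $e\equiv R_0$ and $e=R_0+(1+t)^{-1}$ have load one, and only the first can be held by an admissible control. Note also that Theorem~\ref{th:opt} concerns controls that respect the bounds while the disturbance acts.
\end{remark}

\subsection{Dynamic output feedback}
A linear filter removes the smoothness requirement on $e$ without changing the threshold. Suppose that only $Cx+w$ is measured, where $(A,C)$ is detectable and the noise $w$ is bounded and measurable. Choose $F$ with $A-FC$ Hurwitz, put $r:=\max\{p,1\}$, and consider the controller
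\begin{equation}\label{dyn}
\begin{aligned}
u&=\nu(\hat x),&\qquad \dot{\hat x}&=A\hat x+Bu+d_r,\\
\eta\dot d_1&=-d_1+F(Cx+w-C\hat x),&\qquad \eta\dot d_i&=-d_i+d_{i-1}\quad(2\le i\le r).
\end{aligned}
\end{equation}

\begin{theo}[Nonsmooth disturbances and noisy outputs]\label{th:dyn}
Let $(A,C)$ be detectable. For every $M>0$ there are $\eta>0$ and a smooth $\nu$ such that the closed loop \eqref{sys}, \eqref{dyn} has the following properties. Its origin is globally asymptotically stable when $e=0$ and $w=0$. All its solutions are bounded when $\lambda(e)<1$. Finally, $u\in\U$ whenever $\nm e_\infty$, $\nm w_\infty$, $\nm{x(0)-\hat x(0)}$ and all $\nm{d_i(0)}$ are at most $M$.
\end{theo}

\subsection{Two examples}
\emph{Integrators.} Suppose that $0$ is the only critical eigenvalue. Then $E=\ker A^T$, $q_t=q$, and constant controls are optimal, so $H(q)=R_0\nm{B^Tq}$. Hence
\[
\Delta^*=R_0\min\{\nm{B^Tq}:q\in\ker A^T,\ \nm q=1\},
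\]
and the derivative bounds cost no margin. For the chain $\dot x_i=x_{i+1}+e_i$, $\dot x_n=u+e_n$, we get $\Delta^*=R_0$, and $\lambda(e)$ depends only on $e_n$.

\emph{Oscillators with a rate limit.} Let $m=p=1$, and let the critical eigenvalues be $\pm i\omega$, $\omega>0$, with any multiplicity. Then $q_t^TB=\rho\cos(\omega t+\varphi)$ with $\rho\ge0$. On a half-period centered at a zero $t_0$ of the cosine, the integral of $q_t^TBu$ equals
\[
\pm\rho\int_0^{\pi/2\omega}\big(u(t_0+s)-u(t_0-s)\big)\sin\omega s\,ds\ \le\ 2\rho\int_0^{\pi/2\omega}\min\{R_0,R_1s\}\sin\omega s\,ds .
\]
A trapezoidal or triangular wave gives equality on all half-periods. Therefore
\[
H(q)=\frac2\pi\,\rho\,\delta^*,\qquad \delta^*:=\frac{R_1}{\omega}\sin\Big(\min\Big\{\frac{\omega R_0}{R_1},\frac\pi2\Big\}\Big).
\]
A matched disturbance $e=Bd$ has $\lambda(e)\le\nm d_\infty/\delta^*$, with equality for a resonant square wave. So $\delta^*$ is the exact margin for matched disturbances. For the oscillator $\dot x_1=\omega x_2+e_1$, $\dot x_2=-\omega x_1+u+e_2$, one has $\Delta^*=2\delta^*/\pi$.

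\section{Proof of the main results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th:main}}
\subsubsection{Reduction to Propositions \ref{prop:dec} and \ref{prop:der}}

\paragraph{Reduction to critical eigenvalues.}
For $\sigma\in(0,1)$ and $K\ge1$, let $\mathcal D(\sigma,K)$ be the set of disturbances such that, for all large $t$,
\[
\nm{e(t)}\le K\quad\text{and}\quad\frac1T\int_0^Tq_s^Te(t+s)\,ds\le\sigma H(q)\quad\text{for all }q\in E,\ T\ge K .
\]
Every $e$ with $\lambda(e)<1$ lies in one of these sets. If $\Delta<\Delta^*$, then by \eqref{weyl} a single one of them contains all disturbances eventually bounded by $\Delta$. It is therefore enough to find a smooth $\nu$, with $\nu(0)=0$, that satisfies i) and the following two properties.
\begin{itemize}
\item[(a)] The linearization of \eqref{cl} is Hurwitz, and \eqref{cl} is $\siss(\delta_0,N_0)$ for some $\delta_0,N_0>0$.
\item[(b)] For all $\sigma,K$, some constant $b(\sigma,K)$ eventually bounds every solution with $e\in\mathcal D(\sigma,K)$.
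\end{itemize}
Indeed, (a) gives ii), (b) gives iv), and iii) holds with $N=\max\{N_0,b(\sigma,K)/\delta_0\}$.

Since $H$ and the pairing $q^Te$ are intrinsic, a linear change of coordinates only changes the constants in i), (a) and (b). Split $A$ into a Hurwitz block and a critical block, with states $x_s$ and $x_c$. The critical subsystem is controllable, and $q^Te$ involves only the critical component of $e$. Suppose that $\nu(x_c)$ has the three properties for this subsystem. Being smooth, bounded and zero at the origin, it satisfies $\nm{\nu(x_c)}\le c\nm{x_c}$. The properties then pass to the full system, because $x_s$ obeys a Hurwitz linear equation driven by $\nu(x_c)$ and $e$.

From now on, $(A,B)$ is controllable, all eigenvalues are critical, and $A$ is in real Jordan form. Thus $A=S+J$, with $S$ skew-symmetric, $J$ nilpotent and $SJ=JS$. Let $\Lambda$ be the diagonal matrix that equals $i$ on the coordinates reached after $i$ applications of $J$ to the start of a Jordan chain. It commutes with $S$, and
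\[
\theta^{-\Lambda}J\theta^{\Lambda}=J/\theta\quad(\theta>0),\qquad E=\ker J^T=\ker\Lambda,\qquad q_t=e^{St}q\quad(q\in E).
\]
In particular, $\T$ acts by isometries. Let $\Pi$ be the orthogonal projection onto $E$. The matrix $\varepsilon^\Lambda$ is a polynomial in $\varepsilon$ whose value at $0$ is $\Pi$.

\paragraph{The Lyapunov function and the costate.}
For $\theta\ge1$, set
\[
W(\theta):=\theta^{1/2}\int_0^\infty e^{-s/\theta}e^{-As}BB^Te^{-A^Ts}\,ds>0 .
\]
Integration by parts and differentiation give
\begin{equation}\label{lyap}
AW+WA^T=\theta^{1/2}BB^T-W/\theta,\qquad\theta\,W'(\theta)\ge W/2 .
\end{equation}

\begin{lem}\label{lem:gram}
There is a smooth map $P$, from a neighborhood of $[0,1]$ to the symmetric positive definite matrices, such that $P(0)$ commutes with $S$ and $W(\theta)^{-1}=\theta^{-3/2}\theta^{-\Lambda}P(1/\theta)\theta^{-\Lambda}$ for $\theta\ge1$.
\end{lem}

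Let $\theta_0\ge1$, to be fixed later. Define $\Theta(x)\ge\theta_0$ as the solution $\theta$ of
\begin{equation}\label{Theta}
x^TW(\theta)^{-1}x+\theta_0/\theta=1 .
\end{equation}
The left side is at least $1$ at $\theta_0$, has negative derivative, and tends to $0$. So $\Theta$ is well defined and smooth on $\R^n$. Its sublevel sets are compact, and $\Theta(x)=\theta_0$ only for $x=0$. Put
\[
h:=\Theta^{-1/4},\quad z:=h^3h^{4\Lambda}x,\quad V:=x^TW(\Theta)^{-1}x,\quad y:=\Theta W(\Theta)^{-1}x,\quad\xi:=\Pi y .
\]
Writing $P$ and $P'$ for $P(h^4)$ and $P'(h^4)$, we have
\begin{equation}\label{vars}
V=z^TPz=1-\theta_0/\Theta,\qquad y=h^{-1}h^{4\Lambda}Pz,\qquad\xi=h^{-1}\Pi Pz .
\end{equation}
The pair $(h,z)$ stays in the compact set $\mathcal K:=\{0\le h\le1,\ z^TP(h^4)z\le1\}$, which does not depend on $\theta_0$. In particular $\xi=O(h^{-1})$ and $y-\xi=O(h^3)$. On $\mathcal K$, define
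\[
g(h,z):=1-z^TPz+z^T\big(2P(\tfrac34I+\Lambda)+h^4P'\big)z .
\]
For $h>0$, the last term is $-\theta\,\partial_\theta(x^TW(\theta)^{-1}x)$ at $\theta=h^{-4}$. By \eqref{lyap} it is at least $z^TPz/2$. By continuity, $1/2\le g\le\bar g$ on $\mathcal K$ for some constant $\bar g$. Since $P(0)$ and $\Lambda$ commute with $S$, we also have $g(0,e^{St}z)=g(0,z)$.

\paragraph{The feedback.}
Let $\mathcal S$ be the set of smooth functions $f$ on $E$ such that $\nm{\partial^\alpha f(q)}\le c_\alpha(1+\nm q)^{-|\alpha|}$ for every multi-index $\alpha$. It is stable under partial derivatives and under the operator $Lf(q):=Df(q)Sq$, which differentiates along $q_t$.

\begin{lem}\label{lem:sel}
For every $\varepsilon\in(0,1)$ there are $\kappa:E\to\R^m$ in $\mathcal S$ and $T_\varepsilon>0$ such that $\sup_E\nm{L^j\kappa}<R_j$ for $j\le p$, and
\begin{equation}\label{sel}
\frac1T\int_0^Tq_t^TB\kappa(q_t)\,dt\le-(1-\varepsilon)H(q)+\varepsilon\qquad(q\in E,\ T\ge T_\varepsilon).
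\end{equation}
\end{lem}

For $k\ge1$, apply this lemma with $\varepsilon_k:=2^{-k-3}$. It gives functions $\kappa_k$ and times $T_k$, which we take increasing and with $T_k\ge k$. Put $\kappa_{-1}=\kappa_0:=0$ and $\varepsilon_0:=1$. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given numbers $\ell_k$ with
\begin{equation}\label{ell}
\ell_1\ge2+\log(2\theta_0),\qquad\ell_{k+1}\ge\ell_k+3,
\end{equation}
define the smooth bounded feedback
\begin{equation}\label{feed}
\nu(x):=-\tfrac12h^2B^Ty+v,\qquad v:=\sum_{k\ge1}\chi(\log\Theta-\ell_k)\big(\kappa_k(\xi)-\kappa_{k-1}(\xi)\big).
\end{equation}
Solutions of \eqref{cl} exist for all $t\ge0$, since $\nu$ is bounded.

\emph{Zone $0$} is the set where $\log\Theta<\ell_1-1$. For $k\ge1$, \emph{zone $k$} is the set where $\ell_k-1\le\log\Theta<\ell_{k+1}-1$. We have $v=0$ when $\log\Theta\le\ell_1$. For $k\ge1$ and $\ell_k-2<\log\Theta<\ell_{k+1}$, we have
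\begin{equation}\label{zone}
V\ge1/2,\qquad v=(1-\chi_k)\kappa_{k-1}(\xi)+\chi_k\kappa_k(\xi),\qquad\text{where }\chi_k:=\chi(\log\Theta-\ell_k).
\end{equation}
In particular $\nm v\le R_0$ everywhere.

Differentiating \eqref{Theta} along \eqref{cl} gives $g\dot\Theta=2y^T\dot x$. By \eqref{lyap}, $2y^TAx=h^2\nm{B^Ty}^2-V$. Hence
\begin{equation}\label{dTheta}
g\,\dot\Theta=-V+2y^T(Bv+e).
\end{equation}
Differentiating the definition of $z$ and the formula for $\xi$ in \eqref{vars}, we obtain
\begin{equation}\label{slow}
\tfrac{d}{dt}\log\Theta=h^3a_0,\qquad\dot h=-\tfrac14h^4a_0,\qquad\dot z=Sz+h^3a_1,\qquad\dot\xi=S\xi+h^2a_2,
\end{equation}
where
\begin{align*}
a_0&=g^{-1}\big(-hV+2(h^{4\Lambda}Pz)^T(Bv+e)\big),\\
a_1&=hJz+h^{4\Lambda}\big(-\tfrac h2BB^Th^{4\Lambda}Pz+Bv+e\big)-a_0(\tfrac34I+\Lambda)z,\\
a_2&=\Pi\big(\tfrac14a_0Pz-h^4a_0P'z+Pa_1+h^{-3}(PS-SP)z\big).
\end{align*}
Since $P(0)S=SP(0)$, the matrix $h^{-3}(PS-SP)$ is smooth at $h=0$. So each $a_i$ is affine in $(v,e)$, with coefficients that are smooth functions of $(h,z)$ near $\mathcal K$. These functions depend neither on $\theta_0$ nor on the $\ell_k$.

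The next two propositions hold for every $\theta_0\ge1$ and every sequence satisfying \eqref{ell}.

\begin{propo}\label{prop:dec}
For each $k\ge1$ there is $\bar\ell_k$, independent of $\theta_0$ and $(\ell_i)$, such that the following holds if $\ell_k\ge\bar\ell_k$. Let $x(t)$ lie in zone $k$, and let $\nm e\le k$ on $[t,t+T_k]$. Then $\log\Theta$ stays within $1/2$ of its initial value on this interval. If, in addition, $q:=\xi(t)$ satisfies
\begin{equation}\label{hyp}
\frac1{T_k}\int_0^{T_k}q_s^Te(t+s)\,ds\le(1-\varepsilon_{k-1})H(q)+\frac1{16},
\end{equation}
then $\Theta(t+T_k)\le\Theta(t)-1/(8\bar g)$.
\end{propo}

\begin{propo}\label{prop:der}
Given $M$, there are constants $c_k$, $k\ge0$, independent of $\theta_0$ and $(\ell_i)$, such that the following holds. If $j\le p$ and $e$ is $(j,M)$-regular, then at almost every time at which the solution lies in zone $k$,
\[
\nm{U^{(j)}}\le\max\Big\{\sup_E\nm{L^j\kappa_{k-1}},\ \sup_E\nm{L^j\kappa_k}\Big\}+c_k\Theta^{-1/4}.
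\]
\end{propo}

\paragraph{Choice of the parameters.}
First choose $\theta_0$ with $c_0\theta_0^{-1/4}\le\min_jR_j$. Then choose $\ell_1,\ell_2,\dots$ in turn, so that \eqref{ell} holds, $\ell_k\ge\bar\ell_k$, and the bound of Proposition~\ref{prop:der} in zone $k$ is at most $R_j$ for all $j\le p$. This is possible because the inequalities $\sup_E\nm{L^j\kappa_k}<R_j$ are strict. Item i) follows.

We next record a consequence of Proposition~\ref{prop:dec}. Let $k_0\ge1$. Suppose that both of its hypotheses on $e$ hold at every large time at which $x(t)$ lies in a zone $k\ge k_0$. We claim that
\begin{equation}\label{ult}
\log\Theta(t)\le\ell_{k_0}-1/2\quad\text{for all large }t .
\end{equation}
Put $\theta_*:=e^{\ell_{k_0}-1}$. By repeated use of the proposition, $\Theta<\theta_*$ at some large time. Suppose that $\Theta(t)>\theta_*$ at a later time $t$, and let $t_1$ be the last time before $t$ at which $\Theta=\theta_*$. Since $\Theta(t_1+T_{k_0})<\theta_*$, we have $t<t_1+T_{k_0}$. Hence $\log\Theta(t)\le\log\theta_*+1/2$, which is \eqref{ult}.

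\emph{Property (b).} Choose $k_0\ge K$ with $1-\varepsilon_{k_0-1}\ge\sigma$. For $e\in\mathcal D(\sigma,K)$ and $k\ge k_0$, both hypotheses hold at all large times, since $T_k\ge k\ge K$. So \eqref{ult} holds. It confines $x$ to a compact set that depends only on $\sigma$ and $K$.

\emph{Property (a).} The linearization is $A_c:=A-\frac12\theta_0^{1/2}BB^TW(\theta_0)^{-1}$. By \eqref{lyap}, $A_cW(\theta_0)+W(\theta_0)A_c^T=-W(\theta_0)/\theta_0$, so $A_c$ is Hurwitz.

Choose $\delta_0\in(0,1]$ so that $\delta_0\nm q\le H(q)/2$ on $E$ and $\delta_0\nm\xi\le1/16$ on the bounded zone $1$. Let $e$ be eventually bounded by $\delta\le\delta_0$. The left side of \eqref{hyp} is eventually at most $\delta_0\nm q$, so \eqref{hyp} holds in all zones $k\ge1$. By \eqref{ult} with $k_0=1$, eventually $\log\Theta\le\ell_1$.

In that region $v=0$, and $\nm x,\nm y\le cV^{1/2}$ for a constant $c$. By \eqref{dTheta}, $g\dot\Theta\le-V/2$ as long as $V^{1/2}\ge4c\delta$. Since $V$ is an increasing function of $\Theta$, eventually $V^{1/2}\le4c\delta$, and so $\nm x\le4c^2\delta$. This proves (a). It remains to prove the two propositions.

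\subsubsection{Proof of Proposition \ref{prop:dec}}
Write $h_0:=h(t)\le e^{-(\ell_k-1)/4}$. The constants in $O(\cdot)$ below may depend on $k$, but not on $\theta_0$, on $(\ell_i)$ or on the solution.

Since $\nm v\le R_0$ and $\nm e\le k$, the $a_i$ are $O(1)$ on $[t,t+T_k]$. As long as $\log\Theta$ is within $1/2$ of its initial value, \eqref{slow} shows that its derivative is $O(h_0^3)$. For $\ell_k$ large, it therefore stays within $1/2$ of that value on the whole interval, and \eqref{zone} holds there.

Put $\bar\kappa:=(1-\chi_k(t))\kappa_{k-1}+\chi_k(t)\kappa_k$. For $0\le s\le T_k$, equations \eqref{slow} give
\[
z(t+s)=e^{Ss}z(t)+O(h_0^3),\qquad\xi(t+s)=q_s+O(h_0^2),\qquad\chi_k(t+s)=\chi_k(t)+O(h_0^3).
\]
Now $g(h,z)=g(0,z)+O(h^4)$, the function $g(0,\cdot)$ is invariant under $e^{Ss}$, and $\kappa_{k-1},\kappa_k$ have bounded gradients. Consequently
\[
g(t+s)=g(t)+O(h_0^3),\qquad y(t+s)=q_s+O(h_0^2),\qquad v(t+s)=\bar\kappa(q_s)+O(h_0^2).
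\]
Also $q$ and $\dot\Theta$ are $O(h_0^{-1})$. Substituting in \eqref{dTheta} and using $V\ge1/2$, we get
\[
g(t)\,\dot\Theta(t+s)\le-\tfrac12+2q_s^T\big(B\bar\kappa(q_s)+e(t+s)\big)+O(h_0).
\]
Choose $\bar\ell_k$ so large that the last term is at most $1/8$. By \eqref{sel}, the average of $q_s^TB\bar\kappa(q_s)$ over $[0,T_k]$ is at most $-(1-\varepsilon_{k-1})H(q)+1/16$. This includes $k=1$, where $\kappa_0=0$ and $\varepsilon_0=1$. Averaging in $s$ and using \eqref{hyp},
\[
g(t)\,\frac{\Theta(t+T_k)-\Theta(t)}{T_k}\le-\frac12+\frac18+2\Big(\frac1{16}+\frac1{16}\Big)=-\frac18 .
\]
Since $T_k\ge1$ and $g\le\bar g$, the proposition follows. \qed

\subsubsection{Proof of Proposition \ref{prop:der}}
Fix $k\ge1$ and work on the open set where \eqref{zone} holds. Let $\mathcal A_j$ be the algebra of polynomial expressions in the following quantities:
\begin{itemize}
\item smooth functions of $(h,z)$ on a neighborhood of $\mathcal K$;
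\item the functions $\chi^{(i)}(\log\Theta-\ell_k)$, $i\ge0$;
\item the functions $f(\xi)$, $f\in\mathcal S$;
\item the components of $e^{(i)}$, $0\le i<j$.
\end{itemize}
For $(j,M)$-regular $e$, each such expression is bounded by a constant independent of $\theta_0$ and $(\ell_i)$.

The components of $v$ belong to $\mathcal A_0$, so those of $a_0,a_1,a_2$ belong to $\mathcal A_1$. By \eqref{slow}, for $f\in\mathcal S$,
\[
\dot h\in h\mathcal A_1,\qquad\dot\chi_k\in h\mathcal A_1,\qquad\tfrac{d}{dt}f(\xi)-Lf(\xi)\in h\mathcal A_1 .
\]
The same equations and the stability of $\mathcal S$ under $L$ and under partial derivatives show that $d/dt$ maps $\mathcal A_j$ into $\mathcal A_{j+1}$. Hence it maps $h\mathcal A_j$ into $h\mathcal A_{j+1}$.

By \eqref{vars} and \eqref{feed}, $U-v=-\frac h2B^Th^{4\Lambda}Pz$ has components in $h\mathcal A_0$. By induction on $j$, the components of
\[
U^{(j)}-(1-\chi_k)L^j\kappa_{k-1}(\xi)-\chi_kL^j\kappa_k(\xi)
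\]
belong to $h\mathcal A_j$. The resulting expressions involve neither $\theta_0$ nor the $\ell_i$, except in the argument of $\chi$. This gives the estimate in zone $k$. For zone $0$, the same argument applies on the open set $\log\Theta<\ell_1$, where $v=0$. \qed

\subsection{Proof of Theorem \ref{th:opt}}
We return to the original system and coordinates. Let $1<\lambda_1<\lambda_2<\lambda(e)$. There are arbitrarily large $T$, each with some $t\ge0$ and some $q$ satisfying $H(q)=1$, such that
\[
\int_0^Tq_s^Te(t+s)\,ds\ge\lambda_2T .
\]
If $u\in\U$, then $-u(t+\cdot)\in\U$. By Lemma~\ref{lem:H}, $\int_0^Tq_s^TBu(t+s)\,ds\ge-\lambda_1T$ once $T$ is large. So \eqref{dual} gives
\[
q_T^Tx(t+T)-q^Tx(t)\ge(\lambda_2-\lambda_1)T .
\]
The vectors $q$ and $q_T$ lie on the unit sphere of $H$. Hence $x$ is unbounded, which proves i).

For ii), let $q$ attain the minimum in \eqref{load}, and put $e_\delta(t):=\delta q_t/\nm{q_t}$. All derivatives of $e_\delta$ are bounded. Choose $M_*$ so that $e_{\Delta^*}$ is $(p,M_*)$-regular, with $M_*=0$ if $p=0$. By \eqref{weyl}, $\lambda(e_\delta)\ge\delta/\Delta^*$. Given $M>M_*$ and $\Delta>\Delta^*$, take $\delta\in(\Delta^*,\Delta]$ so close to $\Delta^*$ that $e_\delta$ is $(p,M)$-regular. Under $e_\delta$, a feedback that is robustly $p$-bounded at level $M$ produces an admissible signal. By i) the solutions are unbounded, so the closed loop is not $\siss(\Delta,N)$. \qed

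\subsection{Proof of Theorem \ref{th:dyn}}
The error $\tilde x:=x-\hat x$ satisfies $\dot{\tilde x}=A\tilde x+e-d_r$. So $(\tilde x,d_1,\dots,d_r)$ obeys a linear system with inputs $e$ and $w$, which does not involve $\nu$.

This linear system is Hurwitz for small $\eta$. Indeed, an eigenvalue $s$ with $\operatorname{Re}s\ge0$ is also an eigenvalue of $A-(1+\eta s)^{-r}FC$, so $|s|\le\nm A+\nm{FC}$. If such eigenvalues existed along a sequence $\eta\to0$, they would accumulate at an eigenvalue of $A-FC$, which is impossible. Fix such an $\eta$.

The derivatives $d_r^{(i)}$, $i<r$, are linear combinations of $d_1,\dots,d_r$. Hence there is $M'$ such that $d_r$ is $(p,M')$-regular whenever the data listed in the theorem are at most $M$. Let $\nu$ be given by Theorem~\ref{th:main} at level $M'$. The equation for $\hat x$ is \eqref{cl} with disturbance $d_r$, so $u\in\U$ for such data.

For arbitrary data, $\tilde x$ and the $d_i$ are bounded. Applying \eqref{dual} to $\tilde x$ gives $\lambda(e-d_r)=0$, and so $\lambda(d_r)=\lambda(e)$. If $\lambda(e)<1$, then $\hat x$ is bounded by Theorem~\ref{th:main} iv), and so is $x$.

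Finally, let $e=0$ and $w=0$. Then $\tilde x$ and the $d_i$ tend to zero, and $\hat x\to0$ by the $\siss$ property. The linearization is block triangular with Hurwitz diagonal blocks, so the origin is stable. \qed

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:H}}
Since $\U=-\U$, each $H_T$ is a seminorm, and $H_T(q)\le c\nm q$ with $c$ independent of $T$. So $H$ is a seminorm. The $H_T$ are equi-Lipschitz and the unit sphere of $E$ is compact. Hence, for every $\varepsilon>0$, we have $H_T(q)\le H(q)+\varepsilon\nm q$ for all $q\in E$ once $T$ is large.

The set $\U$ is stable under forward shifts, so
\[
(T+s)H_{T+s}(q)\le TH_T(q_s)+cs\nm q\qquad(s\ge0).
\]
Thus $H(q)\le H(q_s)$. By density, $H(q)\le H(\gamma q)$ for all $\gamma\in\T$, and equality follows because $\T$ is a group.

Let $q\ne0$. If $\int_\T\nm{B^T\gamma q}^2d\gamma=0$, then $B^Tq_t\equiv0$. So $B^T$ annihilates the component of $q$ in each critical eigenspace of $A^T$. This contradicts the Hautus test for stabilizability. For small $c_1>0$, the trigonometric polynomial $u(t)=c_1B^Tq_t$ is admissible, which gives
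\[
H(q)\ge c_1\int_\T\nm{B^T\gamma q}^2d\gamma>0 .
\]
So $H$ is a norm, and the estimate on $H_T$ takes the stated form. \qed

\subsection{Proof of Lemma \ref{lem:gram}}
Put $\varepsilon=1/\theta$ and $B_\varepsilon=\varepsilon^\Lambda B$. We have $\theta^{-\Lambda}e^{-As}=e^{-Js/\theta}e^{-Ss}\theta^{-\Lambda}$. After rescaling the variable of integration,
\[
\Gamma(\varepsilon):=\theta^{-3/2}\theta^{-\Lambda}W(\theta)\theta^{-\Lambda}=\int_0^\infty e^{-s}e^{-Js}e^{-Ss/\varepsilon}B_\varepsilon B_\varepsilon^Te^{Ss/\varepsilon}e^{-J^Ts}\,ds .
\]
Each entry is a finite linear combination of terms
\[
\varepsilon^a\int_0^\infty s^be^{-s}e^{i\mu s/\varepsilon}\,ds=b!\,\varepsilon^a\Big(\frac{\varepsilon}{\varepsilon-i\mu}\Big)^{b+1},
\]
with integers $a,b\ge0$ and real $\mu$. These terms extend smoothly through $\varepsilon=0$, and only those with $a=\mu=0$ survive there. Thus
\[
\Gamma(0)=\int_0^\infty e^{-s}e^{-Js}Qe^{-J^Ts}\,ds,\qquad Q:=\lim_{T\to\infty}\frac1T\int_0^Te^{-St}\Pi BB^T\Pi e^{St}\,dt .
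\]
The matrices $Q$, $J$ and $J^T$ commute with $S$, so $\Gamma(0)$ does too. Moreover $Q=\Pi Q\Pi$, and $Q$ is positive definite on $E$ by Lemma~\ref{lem:H}.

Suppose that $\zeta^T\Gamma(0)\zeta=0$. Then $\Pi(J^T)^i\zeta=0$ for all $i\ge0$. If $\zeta\neq0$, the last nonzero vector $(J^T)^i\zeta$ lies in $\ker J^T=E$ and is fixed by $\Pi$, a contradiction. So $\Gamma(0)>0$. Also $\Gamma(\varepsilon)>0$ for $\varepsilon>0$, by controllability. Take $P:=\Gamma^{-1}$. \qed

\subsection{Proof of Lemma \ref{lem:sel}}
Let $\Sigma$ be the unit sphere of $E$, and let $\rho\in(0,1)$ be small. Choose finitely many points $q^i\in\Sigma$ whose open balls of radius $\rho$ cover $\Sigma$. Choose a smooth $\psi:\R\to\R_{\ge0}$ that is positive exactly on $(-\infty,\rho^2)$. For $q\in\Sigma$, put
\[
\psi_i(q,t):=\psi\big(\nm{q-q^i_t}^2\big),\qquad n_i(q):=\int_\T\psi\big(\nm{q-\gamma q^i}^2\big)\,d\gamma,\qquad\bar n:=\sum_in_i .
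\]
The $n_i$ are smooth and $\T$-invariant, and $\bar n>0$ on $\Sigma$. By the definition of $H$, there are arbitrarily large times $\tau_i$, and signals $u_i\in\U$, with
\begin{equation}\label{near}
\frac1{\tau_i}\int_0^{\tau_i}(q^i_t)^TBu_i(t)\,dt\ge H(q^i)-\rho .
\end{equation}
Define a smooth function on $\Sigma$ by
\[
f(q):=-\frac1{\bar n(q)}\sum_i\frac1{\tau_i}\int_0^{\tau_i}\psi_i(q,t)\,u_i(t)\,dt .
\]

\emph{Derivatives.} Since $\psi_i(q_s,t+s)=\psi_i(q,t)$, we have $L\psi_i=-\partial_t\psi_i$. Also $L\bar n=0$. Integrating by parts $j\le p$ times gives
\[
L^jf(q)=-\frac1{\bar n(q)}\sum_i\frac1{\tau_i}\int_0^{\tau_i}\psi_i(q,t)\,u_i^{(j)}(t)\,dt+O\big(1/\min_i\tau_i\big),
\]
where the constant does not depend on the $\tau_i$ or the $u_i$. By \eqref{weyl} and equicontinuity in $q$, the average $\tau^{-1}\int_0^\tau\psi_i(q,t)\,dt$ tends to $n_i(q)$ uniformly on $\Sigma$. We may therefore fix the $\tau_i$ so large that $\nm{L^jf}\le(1+\rho)R_j$ on $\Sigma$ for all $j\le p$.

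\emph{Average effect.} By invariance of the Haar measure, $\int_\T\psi_i(\gamma q,t)\,d\gamma=n_i(q)$ for every $t$. Wherever $\psi_i(\gamma q,t)\ne0$, we have $\nm{\gamma q-q^i_t}<\rho$. Replacing $\gamma q$ by $q^i_t$ and using \eqref{near}, we get
\[
\int_\T(\gamma q)^TBf(\gamma q)\,d\gamma\le-\sum_i\frac{n_i(q)}{\bar n(q)}\big(H(q^i)-\rho-\rho\nm BR_0\big)\le-H(q)+c\rho,
\]
with $c$ independent of $\rho$. For the last inequality, $n_i(q)>0$ implies that $q$ is within $\rho$ of the $\T$-orbit of $q^i$, and $H$ is invariant and Lipschitz.

Put $\hat\kappa:=f/(1+2\rho)$. Then $\sup_\Sigma\nm{L^j\hat\kappa}<R_j$ for $j\le p$. Since $H$ is bounded below on $\Sigma$, for small $\rho$ the $\T$-average of $q^TB\hat\kappa(q)$ is at most $-(1-\varepsilon/2)H(q)$. By \eqref{weyl}, there is $T_\varepsilon$ such that
\[
\frac1T\int_0^Tq_t^TB\hat\kappa(q_t)\,dt\le-(1-\varepsilon)H(q)\qquad(q\in\Sigma,\ T\ge T_\varepsilon).
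\]

Finally, set $\kappa(q):=\beta(\nm q)\,\hat\kappa(q/\nm q)$. Here $\beta$ is smooth, takes values in $[0,1]$, vanishes near $0$, and equals $1$ on $[\varepsilon/\max_\Sigma H,\infty)$. Then $\kappa\in\mathcal S$. Since $\nm{q_t}$ is constant, the bounds on $L^j\hat\kappa$ pass to $L^j\kappa$. The left side of \eqref{sel} is at most $-\beta(\nm q)(1-\varepsilon)H(q)$, and $H(q)\le\varepsilon$ wherever $\beta(\nm q)\ne1$. This proves \eqref{sel}. \qed

\end{document}
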